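# The Capacity of an Attention Head

Claude

*Autonomous unpublished manuscript*

### Dimension Bounds for Gaussian Match-and-Copy with Arbitrary Query and Key Encoders

## Abstract

An attention head compares a query with $T$ keys through a dot product in $\mathbb R^r$. With nonlinear encoders, $r=2$ suffices to find an exact match in a context of any length. We show that this fails on Gaussian Match-and-Copy, where the query is only $\rho$-correlated with its match. We allow arbitrary measurable encoders, with no bound on norm, margin or precision. We assume that the query vector depends on the query token alone and that each key depends on a window of $T^{o(1)}$ tokens. For every fixed $\rho<1$, placing constant expected attention on the correct position requires $r=\Omega(\log T)$. When $\rho\to0$ and $\rho\ge T^{-o(1)}$, making this attention tend to one requires $r\ge(2-o(1))\rho^{-2}\log T$. A coordinate projection attains both bounds when the tokens have enough coordinates. Thus, at weak correlation, nonlinear encoders cannot improve even the leading constant of a linear head. The proof rests on an inequality for half-space depth under Gaussian conditioning, derived from Gromov's convex partition theorem.

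## 1 Introduction

How many dimensions does an attention head need in order to find a match?

In the standard induction circuit, a previous-token head (PTH) writes each token into the next position. An induction head (IH) then searches these positions for the query [Elhage et al. 2021; Olsson et al. 2022]. Everything the search knows about a candidate passes through one vector of length $r$, the head dimension. This number sets the size of the key cache and the cost of each comparison.

For exact matches, $r$ is no obstacle. An encoder can send distinct tokens to distinct points of a circle, and a sharp softmax does the rest. Gonon, Cordonnier and Boumal [2026] proposed a benchmark in which equality is replaced by correlation, and observed that architectures designed for exact recall struggle on it. We use the isotropic version of their task, rescaled to unit variance per coordinate.

**Definition 1.1 (Gaussian Match-and-Copy, GMC).** Draw independent tokens $e_1,\dots,e_T\sim\mathcal N(0,I_d)$ and a uniform index $t_0\in\{1,\dots,T-1\}$. The query is
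$$q=\rho\,e_{t_0}+\sqrt{1-\rho^2}\,\xi,$$
where $\xi\sim\mathcal N(0,I_d)$ is independent. The target $v$ is $W_Ve_{t_0+1}$ plus independent centered Gaussian noise.

A head that keeps $r$ coordinates of each token solves GMC once $r$ exceeds about $2\rho^{-2}\log T$. In a Transformer, however, queries and keys are produced by nonlinear layers. These could hash the token, pack many coordinates into one real number, or place keys on a curve where half-spaces select complicated subsets. Counting bits cannot exclude such schemes, since one coordinate with $O(\log T)$ bits already distinguishes $T$ keys. We show that, for fixed $\rho<1$, they do not change the order of the required dimension.

**Contributions.** Our lower bounds allow arbitrary encoders. The query vector must depend only on $q$, and each key only on its own token and the $w$ preceding ones.

(i) **Noise forces logarithmic dimension.** For each fixed $\rho<1$, the expected attention on the correct position is at most $4(w/T)^{c(\rho)/r}$. At $\rho=1$, dimension two suffices for every $T$.

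(ii) **The exact capacity at weak correlation.** Suppose $\rho\to0$, $\rho\ge T^{-o(1)}$, $w=T^{o(1)}$ and $d\ge3\rho^{-2}\log T$. The dimension needed for this attention to tend to one is $(2+o(1))\rho^{-2}\log T$. A linear head is optimal.

(iii) **Many small heads do not suffice.** Fix $\rho<1$. A layer of $H$ such heads, with bounded local values and a $\Lambda$-Lipschitz readout, improves on the zero predictor by at most $16\Lambda H\sqrt w\,(w/T)^{c(\rho)/(2r)}$ in normalized squared loss.

## 2 Related Work

**Head dimension.** Bhojanapalli et al. [2020] identified the rank bottleneck in attention. Amsel, Yehudai and Bruna [2025] proved that nearest-neighbor retrieval can require very many low-rank heads, using linear query and key maps. Sanford, Hsu and Telgarsky [2023] showed how much nonlinear maps can add: with unbounded precision, cyclic polytopes give sparse selection in a dimension independent of context length. The implicit-bias theorem of Gonon et al. concerns a bilinear head with exact matches.

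**Embedding dimension.** Weller et al. [2025] relate the dimension of a retrieval model to the sign-rank of a prescribed relevance matrix. Bangachev et al. [2026] study how the attainable margin depends on dimension. Jayaram et al. [2026] bound the dimension needed to approximate maximum inner product similarity. These works impose margin or approximation requirements, or require correctness on a worst-case family of queries. For noisy identification, Tuncel [2009] characterized storage in bits rather than dimensions.

**Most closely related lower bounds.** Hatami, Hosseini and Meng [2023] used the Borsuk–Ulam theorem to bound the sign-rank of Gap Hamming Distance. That problem requires the correct answer on every promised input. Our heads may fail on a constant fraction of inputs, which could include all the exceptional points that a worst-case argument finds.

Matrices of low sign-rank also contain monochromatic rectangles of measure $2^{-O(r)}$ [Alon et al. 2005]. Applied directly, this constrains a head only when its failure probability is exponentially small in $r$.

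**Positioning and novelty.** To our knowledge, Theorem 3.2 gives the first tight dimension bound for noisy retrieval with unrestricted encoders and constant failure probability. Three ideas come from earlier work:

- The convex partition is due to Gromov [2003].
- Comparing Gaussian pairs at opposite correlations follows Chakrabarti and Regev [2012].
- Deep points serve as stable summaries in private half-space learning [Beimel et al. 2019].

The new ingredients are Lemma 3.6 and the iteration in Appendix C.2.

## 3 Dimension Bounds for a PTH→IH Model

### 3.1 Overview and main result

Gonon et al. freeze a PTH and study the bilinear head above it. We allow any local computation in place of the PTH, and any encoders in place of the linear maps.

**Definition 3.1 (Head).** A head of dimension $r\ge1$ and window $1\le w\le T$ consists of measurable maps $f,g_1,\dots,g_T$ into $\mathbb R^r$ and real biases $b_s$. Its attention weights are
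$$a_s\ \propto\ \exp\big(\langle f(q),\,g_s(e_{s-w},\dots,e_s)\rangle+b_s\big),\qquad 1\le s\le T,$$
where tokens with nonpositive index are omitted. Its induction score is $\mathrm{IH}=\mathbb E\,a_{t_0+1}$.

This is the expectation of the IH-MC score of Gonon et al. The definition covers MLPs, normalization, short convolutions, and absolute or rotary position encodings. The maps may depend on $T$, $d$ and $\rho$.

**Theorem 3.2 (Capacity of a head).** Consider any head of dimension $r$ and window $w$ on GMC, in any token dimension. Write $p=\mathrm{IH}$.

**(a)** For every $\rho\in(0,1)$ there is $c(\rho)>0$, depending only on $\rho$, such that
$$p\le4\,(w/T)^{c(\rho)/r}.$$

**(b)** There is an absolute constant $C$ such that, for $0<\rho\le1/3$,
$$\sqrt{2\log(T/w)}\le\rho\sqrt r\,\Big(1+C\rho+C\sqrt{\log(1/p)}\Big)+C\sqrt{\log(2r/p)}.$$

The proof occupies Appendices A–C. Scaling up the logits shows that both bounds also hold for the probability that the correct position has the unique largest logit.

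### 3.2 Matching constructions and consequences

**Proposition 3.3 (Constructions).** The following hold with $w=1$.

1. If $\rho=1$, heads of dimension two have induction score arbitrarily close to one, for every $T$.
2. Fix $\delta>0$ and let $T\to\infty$. If $d\ge r\ge(2+\delta)\rho^{-2}\log T$, a head with linear encoders has $\mathrm{IH}\to1$.

**Corollary 3.4 (Optimal dimension).** Let $T\to\infty$, with $w=T^{o(1)}$ and $d\ge3\rho^{-2}\log T$.

1. For fixed $\rho,p\in(0,1)$, the least dimension that permits $\mathrm{IH}\ge p$ is $\Theta(\log T)$.
2. Suppose $\rho\to0$ and $\log(1/\rho)=o(\log T)$. For every fixed $\delta\in(0,1)$, the limit $\mathrm{IH}\to1$ is achievable with $r=\lceil(2+\delta)\rho^{-2}\log T\rceil$. It is impossible with $r\le(2-\delta)\rho^{-2}\log T$.

*Proof.* The upper bounds are Proposition 3.3, and the first lower bound is Theorem 3.2(a). For the second, $r\le2\rho^{-2}\log T$ implies $\log r=o(\log T)$. If $p\to1$, Theorem 3.2(b) then reads $(1-o(1))\sqrt{2\log T}\le(1+o(1))\rho\sqrt r$. ∎

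Small heads also limit the loss of a whole layer.

**Corollary 3.5 (Several heads).** Let $\rho\in(0,1)$ and $\|W_V\|_F=1$. Take $H$ heads of dimension $r$ and window $w$, with outputs
$$o^i=\sum_sa^i_s\,V^i_s(e_{s-w},\dots,e_s),\qquad |V^i_s|\le1.$$
If the prediction $F(q,o^1,\dots,o^H)$ is $\Lambda$-Lipschitz in each $o^i$, then
$$\mathbb E|v-F|^2\ \ge\ \mathbb E|v|^2-16\Lambda H\sqrt w\,(w/T)^{c(\rho)/(2r)}.$$

Proposition 3.3 and Corollary 3.5 are proved in Appendix D.

### 3.3 A geometric lemma

The **depth** of $\zeta\in\mathbb R^r$ in a probability measure $\mu$ is
$$D_\mu(\zeta)=\inf_{h\in\mathbb R^r}\mu\{k:\langle h,k-\zeta\rangle\ge0\}.$$
Every open or closed half-space containing $\zeta$ has mass at least $D_\mu(\zeta)$.

Let $\Phi$ be the standard normal distribution function. The next lemma bounds how much depth is lost after observing a noisy copy of the encoder's input. The bound does not involve $d$.

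**Lemma 3.6 (Depth under Gaussian conditioning).** Let $g$ be a possibly randomized map from $\mathbb R^d$ to a finite subset of $\mathbb R^r$. Let $|\theta|\le1/2$ and $L=|\theta|/\sqrt{1-\theta^2}$. With $\xi\sim\mathcal N(0,I_d)$, write $\mu$ for the law of $g(\xi)$ and $\nu_y$ for the law of $g(\theta y+\sqrt{1-\theta^2}\,\xi)$.

Suppose $D_\mu(\zeta)\ge\alpha>0$. For every $\tau\ge0$, with probability at least $1-e^{-\tau^2/2}$ over $y\sim\mathcal N(0,I_d)$,
$$D_{\nu_y}(\zeta)\ge\Phi(-u),\qquad u=L(1+3L)\sqrt r+L\tau+C\sqrt{\log(2r/\alpha)},$$
where $C$ is an absolute constant.

The leading term is sharp. For projection onto the first $r$ coordinates, the origin has conditional depth $\Phi(-L|y_{1:r}|)$.

### 3.4 From depth to retrieval

A query accepts a half-space of keys. To retrieve well, it must often accept its match and rarely accept an independent token.

The query and its match become independent after conditioning on a common Gaussian component. Under this conditioning, we find a deep point that lies in many of the accepting half-spaces. We then add just enough negative conditional correlation to make the query and key independent overall. By Lemma 3.6, the point remains deep enough to force false matches.

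One such step handles weak correlation. For larger $\rho$, we replace the keys by deep points several times and remove the correlation in stages.

## 4 Conclusion

Exact and correlated matching place different demands on a dot product. Exact matching needs two dimensions. With local keys, correlated matching needs logarithmically many, whatever the encoders. At weak correlation, the bilinear heads studied by Gonon et al. already have the optimal leading constant.

Three questions remain open: the exact constant for fixed $\rho$, whether the score must tend to zero below the threshold of Corollary 3.4(2), and whether the bounds persist for keys that depend on the whole prefix.

## Appendix A. Formalization of Theorem 3.2

Throughout, $C$ denotes an absolute constant that may change between occurrences, and $\gamma$ is the standard Gaussian measure. A pair of vectors is **$\kappa$-correlated** if it is jointly Gaussian, with standard marginals and cross-covariance $\kappa I_d$.

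### A.1 Half-space tests

A **test of dimension $r$** consists of measurable maps $f,g:\mathbb R^d\to\mathbb R^r$ and $b:\mathbb R^d\to\mathbb R$. It accepts $(q,x)$ when
$$g(x)\in\mathcal H_q:=\{k:\langle f(q),k\rangle>b(q)\}.$$
The set $\mathcal H_q$ may be empty or all of $\mathbb R^r$. Let $A(\kappa)$ be the acceptance probability on a $\kappa$-correlated pair.

**Theorem A.1.** For a test of dimension $r$, put $p=A(\rho)>0$ and $\varepsilon=A(0)$.

**(a)** If $0<\rho<1$, then $\varepsilon\ge(p/2)^{C(\rho)r}$, where $C(\rho)$ depends only on $\rho$.

**(b)** If $0<\rho\le1/3$, then
$$\sqrt{2\log(1/\varepsilon)}\le\rho\sqrt r\,\Big(1+C\rho+C\sqrt{\log(1/p)}\Big)+C\sqrt{\log(2r/p)}.$$

### A.2 Reduction from heads to tests

**Lemma A.2.** Fix a head and an offset $j\ge1$. Put $p=\mathbb E\,a_{t_0+j}$, with $a_s=0$ for $s>T$. For every $0<\eta<p$, some test of dimension $r$ satisfies
$$A(\rho)\ge p-\eta,\qquad A(0)\le\frac{6w}{\eta T}.$$

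*Proof.* Add independent standard Gumbel variables to the logits. Position $s$ then has the largest perturbed logit with probability $a_s$, and almost surely there are no ties.

Let $\omega$ consist of $t=t_0$, all tokens other than $e_t$, and the Gumbel variables. Given $\omega$, accept $(q,x)$ if, on setting $e_t=x$, position $t+j$ beats every position outside $\{t,\dots,t+w\}\cup\{t+j\}$. Reject if $t+j>T$. The competing logits do not involve $x$, so this is a test of dimension $r$. Its acceptance function satisfies $\mathbb E A_\omega(\rho)\ge p$.

If $q$ and $x$ are independent, the perturbed logits are independent of $t$. Acceptance puts position $t+j$ among the $w+2$ largest. Hence
$$\mathbb E A_\omega(0)\le\frac{w+2}{T-1}\le\frac{6w}T.$$
By Markov's inequality, $A_\omega(0)\le6w/(\eta T)$ outside an event of probability at most $\eta$. Some $\omega$ outside that event has $A_\omega(\rho)\ge p-\eta$. ∎

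*Proof of Theorem 3.2.* For (a), take $\eta=p/2$. Theorem A.1(a) gives $(p/4)^{C(\rho)r}\le12w/(pT)$. Since $p/12\ge(p/4)^2$, we obtain $(p/4)^{(C(\rho)+2)r}\le w/T$. This proves (a), and does so for every offset $j$.

For (b), take $\eta=p/(2r)$. Then
$$\log\frac1{A(\rho)}\le\log\frac1p+\frac1r,\qquad \log\frac Tw\le\log\frac1{A(0)}+\log\frac{12r}p.$$
Substitute these into Theorem A.1(b) and enlarge $C$. ∎

## Appendix B. Proof of Lemma 3.6

### B.1 Standard tools

**Centerpoints.** If $\mu$ has finite support, strict separation gives
$$\{\zeta:D_\mu(\zeta)\ge\alpha\}=\bigcap_{S\subseteq\operatorname{supp}\mu:\ \mu(S)>1-\alpha}\operatorname{conv}S.\tag{1}$$
This polytope is nonempty for $\alpha=1/(r+1)$, by Helly's theorem. Applying this to a conditional measure shows that
$$\text{every convex set }S\text{ with }\mu(S)>0\text{ contains a point of depth at least }\frac{\mu(S)}{r+1}.\tag{2}$$
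For measures on a fixed finite set, only finitely many polytopes (1) occur. The points in (2) can therefore be chosen measurably from a fixed finite set.

**Nets** [Matoušek 2002, Chapter 10]. Consider a set system of VC dimension at most $V$, and let $0<\delta\le1/2$. With probability at least $1/2$, a sample of size at least $C(V/\delta)\log(1/\delta)$ meets every set of probability at least $\delta$. The system has at most $(en/V)^V$ traces on $n\ge V$ points.

**Gaussian inequalities.** We use three facts.

- **(G1)** If $\phi:\mathbb R^d\to[0,1]$ has Gaussian mean in $(0,1)$, then $z\mapsto\Phi^{-1}(\mathbb E\phi(z+\xi))$ is 1-Lipschitz [Salman et al. 2019].
- **(G2)** If $G$ is $L$-Lipschitz and $\gamma\{G\ge t\}\ge\beta>0$, then $G\ge t-L\sqrt{2\log(1/\beta)}-L\tau$ with probability at least $1-e^{-\tau^2/2}$. This is a consequence of Gaussian isoperimetry [Borell 1975].
- **(G3)** Let $Y$ have law $\gamma$ conditioned on a convex body, with mean $m$. Every exponential tilt of $Y$ has covariance at most $I$ [Brascamp and Lieb 1976]. In particular, $\mathbb Ee^{\langle z,Y-m\rangle}\le e^{|z|^2/2}$.

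**Gromov's partition theorem** [Gromov 2003; see Klartag 2017 for the Euclidean form]. Let $B\subset\mathbb R^d$ be a ball, $1\le r<d$ and $\delta>0$. Let $\mathcal I$ be an $\mathbb R^r$-valued function on convex bodies, continuous in the Hausdorff metric. Then $B$ is a union of finitely many convex bodies with disjoint interiors such that:

- $\mathcal I$ has the same value on every piece;
- each piece lies within distance $\delta$ of an $r$-dimensional affine subspace.

When $d\le r$, the single piece $B$ has both properties.

### B.2 The proof

By symmetry, assume $\theta\ge0$. Note that $L^2\le1/3$. Write
$$S_h=\{k:\langle h,k-\zeta\rangle\ge0\},\qquad D(y)=D_{\nu_y}(\zeta),\qquad \eta=\frac{\alpha^2e^{-rL^4}}{24(r+1)}.$$
For each $h$, we have $\nu_y(S_h)=\mathbb E\phi_h(Ly+\xi)$ for some $\phi_h:\mathbb R^d\to[0,1]$. We also have $\int\nu_y(S_h)\,d\gamma(y)=\mu(S_h)\ge\alpha$.

If $D\equiv1$, there is nothing to prove. Otherwise, (G1) shows that $G=\Phi^{-1}\circ D$ is finite and $L$-Lipschitz, as a minimum of such functions.

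**Step 1: choose a light half-space continuously.** Choose $h_1,\dots,h_M$ realizing all traces of the sets $S_h$ on the range of $g$. Let $\Psi(y)$ be their weighted average, with weights proportional to
$$\big(D(y)+\eta-\nu_y(S_{h_i})\big)_+.$$
Some weight is positive at every $y$, so $\Psi$ is continuous.

By Carathéodory's theorem, $\Psi(y)$ is a convex combination of at most $r+1$ vectors of positive weight. The set $S_{\Psi(y)}$ is contained in the union of their half-spaces, even if $\Psi(y)=0$. Thus
$$\nu_y(S_{\Psi(y)})\le(r+1)(D(y)+\eta).\tag{3}$$

**Step 2: partition the observation space.** Take a ball $B$ with $\gamma(B)\ge1-\alpha/2$. Apply Gromov's theorem with $\delta=1/2$ and $\mathcal I(K)=\Psi(m(K))$, where $m(K)$ is the Gaussian barycenter of $K$. We obtain pieces $K_i$ whose barycenters $m_i$ share a value $\Psi(m_i)=h$.

Let $Y_i$ have law $\gamma$ conditioned on $K_i$. There is a subspace $E_i$ of dimension at most $r$ such that the component of $Y_i-m_i$ orthogonal to $E_i$ has norm at most one. By (G3),
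$$\mathbb E|Y_i-m_i|^2\le r+1,\qquad \mathbb E\,e^{s|Y_i-m_i|^2/2}\le e^{s/2}(1-s)^{-r/2}\quad(0\le s<1).\tag{4}$$
For the second bound, write $e^{s|z|^2/2}=\mathbb Ee^{\sqrt s\langle Z,z\rangle}$ for $z\in E_i$, with $Z$ standard Gaussian on $E_i$, and apply (G3).

**Step 3: compare each piece with its barycenter.** Let $Y_i'$ be an independent copy of $Y_i$. The likelihood ratio of $LY_i+\xi$ with respect to $Lm_i+\xi$ has second moment
$$\mathbb E\,e^{L^2\langle Y_i-m_i,\,Y_i'-m_i\rangle}\le\mathbb E\,e^{L^4|Y_i-m_i|^2/2}\le2e^{rL^4}.$$
Here we used (G3), then (4) with $s=L^4\le1/9$. Cauchy–Schwarz and $\phi_h^2\le\phi_h$ give
$$\big(\mathbb E\,\nu_{Y_i}(S_h)\big)^2\le2e^{rL^4}\nu_{m_i}(S_h).$$

On the other hand, $\sum_i\gamma(K_i)\,\mathbb E\nu_{Y_i}(S_h)\ge\mu(S_h)-\alpha/2\ge\alpha/2$. Squaring, and applying Cauchy–Schwarz and (3), yields
$$\frac{\alpha^2}4\le2e^{rL^4}(r+1)\Big(\eta+\sum_i\gamma(K_i)D(m_i)\Big).$$
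By the choice of $\eta$, the sum is at least $2\eta$. The pieces with $D(m_i)\ge\eta$ therefore have total Gaussian measure at least $\eta$.

**Step 4: pass to typical observations.** By (4) and Markov's inequality, $|Y_i-m_i|\le\sqrt{r+2}$ with probability at least $1/(r+2)$. Since $G$ is $L$-Lipschitz and $\Phi^{-1}(\eta)\ge-\sqrt{2\log(1/\eta)}$,
$$\gamma\Big\{G\ge-\sqrt{2\log(1/\eta)}-L\sqrt{r+2}\Big\}\ge\frac\eta{r+2}.$$
By (G2), with probability at least $1-e^{-\tau^2/2}$,
$$-G(y)\le L\sqrt{r+2}+(1+L)\sqrt{2\log\frac{r+2}\eta}+L\tau.$$
Finally, $\log((r+2)/\eta)\le rL^4+C\log(2r/\alpha)$ and $\sqrt2(1+L)\le3$. This gives the stated value of $u$. ∎

## Appendix C. Proof of Theorem A.1

We may assume that $f,g,b$ take finitely many values. To see this, approximate them pointwise by finite-valued maps $f_n,g_n,b_n$, and accept when $\langle f_n(q),g_n(x)\rangle>b_n(q)+\eta$. Let $n\to\infty$ and then $\eta\downarrow0$. By Fatou's lemma, both acceptance probabilities converge to their original values.

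We will use $\Phi(-u)\ge\frac13e^{-(u+1)^2/2}$ for $u\ge0$.

### C.1 Weak correlation: part (b)

**Two couplings.** Let $z,y,\xi$ be independent standard Gaussian vectors. Put
$$q=\sqrt\rho\,z+\sqrt{1-\rho}\,y,\qquad\theta=-\frac\rho{1-\rho}\in[-\tfrac12,0).$$
Define $\mu_z$ and $\nu_{z,y}$ as the conditional laws of $g(x)$ and $g(x')$, where
$$x=\sqrt\rho\,z+\sqrt{1-\rho}\,\xi,\qquad x'=\sqrt\rho\,z+\sqrt{1-\rho}\,\big(\theta y+\sqrt{1-\theta^2}\,\xi\big).$$
The pair $(q,x)$ is $\rho$-correlated, whereas $q$ and $x'$ are independent. Hence
$$\mathbb E\,\mu_z(\mathcal H_q)=p,\qquad\mathbb E\,\nu_{z,y}(\mathcal H_q)=\varepsilon.$$

Call $(z,y)$ *selective* if $\nu_{z,y}(\mathcal H_q)\le2r\varepsilon/p$. Set $M=\mu_z(\mathcal H_q)$ on selective pairs and $M=0$ otherwise. Markov's inequality gives
$$\mathbb EM\ge p':=p\Big(1-\frac1{2r}\Big).$$

**A deep point shared by many queries.** Given $z$, draw $n=\lceil Cr\rceil$ independent points from $\mu_z$, independently of $y$. Call this sample *spread* if no closed half-space of $\mu_z$-mass at most $p'/4$ contains it.

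Suppose $M\ge p'/2$. The sample lies in $\mathcal H_q$ with probability $M^n$. Under $\mu_z$ conditioned on $\mathcal H_q$, every half-space in the definition of spread has mass at most $1/2$. Apply the net theorem to their complements, a system of VC dimension at most $r+1$. It shows that a sample lying in $\mathcal H_q$ is spread with conditional probability at least $1/2$.

By Jensen's inequality,
$$\mathbb E\big[M^n\mathbf 1\{M\ge p'/2\}\big]\ge(p')^n-(p'/2)^n\ge(p')^n/2.$$
Put $\beta=(p')^n/4$. By Fubini's theorem, we can fix $z$ and a spread sample with the following property. With probability at least $\beta$ over $y$, the pair $(z,y)$ is selective and $\mathcal H_q$ contains the sample.

The convex hull of this sample contains a point $\zeta$ with
$$D_{\mu_z}(\zeta)\ge\alpha:=\frac{p'}{4(r+1)}.$$
Otherwise, a closed half-space would contain the sample and miss the polytope (1). By (2), its mass would be less than $p'/4$, contradicting spread.

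**Conclusion.** Apply Lemma 3.6 to the map $\xi\mapsto g(\sqrt\rho\,z+\sqrt{1-\rho}\,\xi)$, with $e^{-\tau^2/2}=\beta/2$. Some $y$ is selective, has $\zeta\in\mathcal H_q$, and satisfies the lemma's conclusion. Therefore
$$\Phi(-u)\le D_{\nu_{z,y}}(\zeta)\le\nu_{z,y}(\mathcal H_q)\le\frac{2r\varepsilon}p.$$
It follows that $\sqrt{2\log(1/\varepsilon)}\le u+1+\sqrt{2\log(6r/p)}$. The parameters in $u$ satisfy
$$L=\frac\rho{\sqrt{1-2\rho}}\le\rho(1+C\rho),\qquad\tau\le C\sqrt{r\log(1/p)}+C,\qquad\alpha\ge\frac p{16r}.$$
Substitution proves (b). ∎

### C.2 Arbitrary correlation: part (a)

Keep the finite-valued family $\mathcal H_q$ fixed. We now allow the key map to use independent randomness, still with finite range.

**Lemma C.1 (Replacing keys by deep points).** Let $0<\varphi<\pi/2$, $0<\kappa_*<\cos\varphi$ and $0<\delta\le1/2$. Let $g$ be a key map with acceptance function $A$. There is another key map $\widetilde g$, with acceptance function $\widetilde A$, such that
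$$\widetilde A(\kappa_*/\cos\varphi)\ge A(\kappa_*)-2\delta.\tag{5}$$
Moreover, for every $\kappa\in[0,1)$ and $|\theta|\le1/2$,
$$\log\frac1{A(\kappa')}\le C\Big(\log\frac1{\widetilde A(\kappa)}+r\log\frac1\delta\Big),\qquad\kappa'=\kappa\cos\varphi+\theta\sin\varphi\sqrt{1-\kappa^2}.\tag{6}$$

*Proof.* Let $(q,z)$ be $(\kappa_*/\cos\varphi)$-correlated, and put $x=z\cos\varphi+\xi\sin\varphi$ with independent $\xi$. Then $(q,x)$ is $\kappa_*$-correlated, and $q$ and $x$ are independent given $z$. Write $\mu_z$ for the conditional law of $g(x)$.

*Construction.* Regard the half-spaces as a ground set. The sets $\{\mathcal H:k\in\mathcal H\}$, indexed by $k\in\mathbb R^r$, have VC dimension at most $r+1$. Their pairwise differences therefore have VC dimension $O(r)$.

Apply the net theorem to these differences, under the conditional law of $\mathcal H_q$ given $z$. We obtain $O((r/\delta)\log(1/\delta))$ half-spaces. Their membership patterns divide $\mathbb R^r$ into $N\le\delta^{-Cr}$ convex cells. Any two points $k,k'$ in the same cell satisfy
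$$\mathbb P(k\in\mathcal H_q,\ k'\notin\mathcal H_q\mid z)\le\delta.\tag{7}$$
There are finitely many possible nets, so the choice can be made measurably in $z$.

To define $\widetilde g(z)$, draw a cell according to its $\mu_z$-mass. If that mass is at least $\delta/N$, output a point of the cell given by (2). Otherwise output a point of depth at least $1/(r+1)$ in $\mu_z$. The map has finite range, and every output satisfies
$$D_{\mu_z}(\widetilde g(z))\ge\frac\delta{N(r+1)}\ge\delta^{Cr}.\tag{8}$$

*Proof of (5).* Couple the drawn cell with the cell containing $g(x)$. The cells of mass below $\delta/N$ have total mass at most $\delta$. On the other cells, conditional independence and (7) bound the loss in acceptance probability by another $\delta$.

*Proof of (6).* We may assume $\widetilde A(\kappa)>0$. Take independent standard Gaussian vectors $z,y,\xi$, and now put
$$q=\kappa z+\sqrt{1-\kappa^2}\,y,\qquad x=z\cos\varphi+\big(\theta y+\sqrt{1-\theta^2}\,\xi\big)\sin\varphi.$$
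The pair $(q,x)$ is $\kappa'$-correlated. Let $\nu_{z,y}$ be the conditional law of $g(x)$. Its average over $y$ is the same measure $\mu_z$ as before. By the definition of depth,
$$A(\kappa')=\mathbb E\,\nu_{z,y}(\mathcal H_q)\ge\mathbb E\Big[\mathbf 1\{\widetilde g(z)\in\mathcal H_q\}\,D_{\nu_{z,y}}(\widetilde g(z))\Big].$$

The pair $(z,\widetilde g(z))$ is independent of $y$. Condition on it and apply Lemma 3.6, using (8) and $e^{-\tau^2/2}=\widetilde A(\kappa)/2$. This gives
$$A(\kappa')\ge\tfrac12\widetilde A(\kappa)\,\Phi(-u),\qquad u^2\le C\Big(\log\frac1{\widetilde A(\kappa)}+r\log\frac1\delta\Big).$$
Taking logarithms proves (6). ∎

*Proof of Theorem A.1(a).* For an integer $J\ge1$, define $\varphi$ by $\cos\varphi=\rho^{1/(2J)}$. As $J\to\infty$,
$$J\sin\varphi=J\sqrt{1-\rho^{1/J}}\to\infty.$$
Fix $J=J(\rho)$ such that $J\sqrt{1-\rho}\,\sin\varphi\ge2$, and put $\delta=p/(4J)$.

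Start with $A_0=A$ and apply Lemma C.1 a total of $J$ times, taking $\kappa_*=\rho/\cos^{j-1}\varphi$ at step $j$. This produces acceptance functions $A_1,\dots,A_J$. Since $\rho/\cos^J\varphi=\sqrt\rho$, inequality (5) gives
$$A_J(\sqrt\rho)\ge p-2J\delta=p/2.$$

We now return along different correlations. Set $\kappa_J=\sqrt\rho$ and
$$\kappa_{j-1}=\max\Big\{0,\ \kappa_j\cos\varphi-\tfrac12\sin\varphi\sqrt{1-\kappa_j^2}\Big\}.$$
Each step has the form in (6) for some $\theta\in[-1/2,0]$. Until it reaches zero, the correlation falls by at least $\frac12\sqrt{1-\rho}\,\sin\varphi\ge1/J$ per step. Thus $\kappa_0=0$.

Iterating (6) gives
$$\log\frac1\varepsilon=\log\frac1{A_0(0)}\le(2C)^J\Big(\log\frac2p+r\log\frac{4J}p\Big)\le C(\rho)\,r\log\frac2p.\qquad∎$$

## Appendix D. Constructions and the Loss Bound

*Proof of Proposition 3.3.* In both constructions, the biases and the key at position 1 are zero.

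1. Let $\psi(e)$ be the arctangent of the first coordinate of $e$, and put $\chi(e)=(\cos\psi(e),\sin\psi(e))$. Take $f(q)=\beta\chi(q)$ and $g_s=\chi(e_{s-1})$. When $q=e_{t_0}$, position $t_0+1$ almost surely has the unique largest logit. Let $\beta\to\infty$.

2. Let $P$ project onto the first $r$ coordinates. Take $f(q)=\beta Pq$ and $g_s=Pe_{s-1}$. Condition on $q$ and $t_0$, and divide the logits by $\beta|Pq|$. The correct logit has law $\mathcal N(\rho|Pq|,1-\rho^2)$. The other nonzero logits are standard normal, so their maximum is at most $\sqrt{2\log T}$ with probability tending to one. Since $|Pq|/\sqrt r\to1$ in probability, the correct logit is the largest with probability tending to one. Choose $\beta=\beta(T)$ sufficiently large. ∎

*Proof of Corollary 3.5.* Assume $\mathbb E|F|^2<\infty$, since otherwise the loss is infinite. Resample $e_{t_0+1}$ and mark the resulting quantities with primes. Then $F'$ is independent of the original $e_{t_0+1}$, and $\mathbb E|W_Ve_{t_0+1}|^2=1$. Hence
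$$\mathbb E|v|^2-\mathbb E|v-F|^2\le2\,\mathbb E\langle F-F',W_Ve_{t_0+1}\rangle\le2\Lambda\sum_i\big(\mathbb E|o^i-(o^i)'|^2\big)^{1/2}.$$

Fix a head, and let $m$ be its attention mass on positions $t_0+1,\dots,t_0+w+1$. Resampling changes neither the values nor the relative weights of the other positions. Therefore $|o-o'|\le\min\{2,\,2(m+m')\}$.

The masses $m$ and $m'$ have the same law. Appendix A.2 proves Theorem 3.2(a) for every offset, so
$$\mathbb E|o-o'|^2\le8\,\mathbb Em\le32(w+1)(w/T)^{c(\rho)/r}\le64w\,(w/T)^{c(\rho)/r}.$$
Summing over the heads proves the claim. ∎

## Appendix E. Remarks on the Assumptions

**General correlation matrices.** The lower bounds also hold when $q=\mathbf Ce_{t_0}+(I-\mathbf C\mathbf C^\top)^{1/2}\xi$ with $\|\mathbf C\|_{\mathrm{op}}\le\rho$. Such a query can be generated from a $\rho$-correlated query $q_0$ as
$$(\mathbf C/\rho)\,q_0+(I-\mathbf C\mathbf C^\top/\rho^2)^{1/2}\xi'.$$
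Include $\xi'$ in $\omega$ in Lemma A.2.

**Access to the context.** Some restriction is necessary. If $f$ could inspect the context, it could find $t_0$ itself, and a two-dimensional head could then select $t_0+1$ by position. Theorem 3.2 concerns a head that performs the matching. It does not bound every head of a deep Transformer.

**Constants.** The constant $c(\rho)$ must tend to zero as $\rho\to1$, by Proposition 3.3(1) and continuity. We have not optimized this dependence. The bounds describe growth with context length and do not give numerical thresholds for the short contexts in the default experiments of Gonon et al.
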